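# Better NTK Conditioning from a Single Gate Flip

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Bi, Hui and Liu state that, for an infinitely wide network with trainable first layer and pairwise non-parallel inputs, ReLU strictly improves the smallest eigenvalue and the condition number of the neural tangent kernel (NTK), and that each further layer improves the condition number again. We give a short, self-contained proof. We subtract an extreme eigenvalue from the kernel and compare two activation patterns that differ in one gate. This handles both ends of the spectrum at every depth. It also identifies the equality cases, which the original statement overlooks: for orthonormal inputs, all the kernels are the identity. Each of the stated inequalities is proved for every dataset and depth for which it is true. The infinite-width limit is derived as well, using only second moments.

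## 1 Introduction

The training of a wide neural network is governed by its NTK [2], whose extreme eigenvalues control the worst-case convergence rate of gradient descent [3]. It is therefore natural to ask what the activation function does to these eigenvalues. The main theorem of Liu, Bi, Hui and Liu [1, Theorem 4.2] answers this for ReLU. For non-parallel inputs, infinite width and a trainable first layer, it makes three assertions:

- **(A)** The ReLU network has a strictly larger smallest NTK eigenvalue than the linear network.
- **(B)** The ReLU network has a strictly smaller NTK condition number than the linear network.
- **(C)** A deeper ReLU network has a strictly smaller NTK condition number than a shallower one.

In this paper, we derive all three from one observation. Adding a layer applies a linear map $T$ to the kernel $K$. This map fixes the identity, and it sends every positive semidefinite matrix with positive diagonal to a positive definite one. The theorem follows by applying $T$ to
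$$K-\lambda_{\min}(K)I\qquad\text{and}\qquad \lambda_{\max}(K)I-K .$$

One correction to the statement is unavoidable. For orthonormal inputs, the kernel is $I$ at every depth, with or without ReLU, so (A)–(C) are false as printed. We show that an inequality fails exactly when the quantity in question has already reached the bound imposed by the input norms. This requires a shortest input to be orthogonal to all the other inputs. We make no assumption on the norms, the dimension, the sample size or the rank of the data.

**Contributions.**

- We prove (A)–(C), with their exact equality cases, from a one-paragraph positivity lemma.
- We derive the limiting kernel by an elementary computation, with all widths growing together. No result of [1] and no NTK limit theorem is assumed.

Section 2 fixes the setting and the linear baseline. Section 3 describes the effect of one layer, Section 4 states the conditioning theorem, and Section 5 concludes. The proofs are in the appendices.

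### 1.1 Related work

The proof in [1, Lemma E.4 and Appendix E.5] writes the kernel as a sum over gated neurons, and we keep this starting point. It then renormalizes and bounds a Rayleigh quotient for each neuron. Its strictness step asserts that equality forces all the gated vectors to coincide, whereas they need only lie in a common eigenspace. Its passage to greater depth is by analogy with the first layer, although the gates there are generated by different vectors from those being gated. After shifting by the eigenvalue, we need no quotients. Our lemma also lets the gates be unrelated to the matrix, so the same statement serves every layer.

We know of no other published proof, but one can be assembled from three known results:

1. the infinite-width limit of the ReLU NTK, proved by Gaussian conditioning in [7, 8];
2. Schur's eigenvalue bounds for entrywise products [4] (see also [5]), which Nguyen, Mondelli and Montúfar [6] apply to deep NTKs and which give the non-strict inequalities;
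3. strict positive definiteness of the kernel of the gates, obtained by a power series expansion or by the method of Du, Zhai, Póczos and Singh [3, Theorem 3.1].

Our positivity lemma replaces the last two ingredients. Its device, crossing one hyperplane while avoiding the others, is due to [3]. What we add is that this device, applied to the shifted kernel, gives the whole theorem and its equality cases. The conditioning theorem contains [3, Theorem 3.1] as a special case, so any proof must do at least that much work.

For the first ingredient, we pass from quadratic forms to traces layer by layer, an idea used by Xu and Zhu [9] for uniform concentration. On a finite dataset it needs only second moments. Our proof thus uses no arc-cosine formula, series expansion, random matrix norm bound or conditioning of weights on activations.

Agarwal, Awasthi and Kale [10] also show that depth improves conditioning. They bound the condition number for centered, normalized activations, which is a different question from strict comparison between two depths for ReLU.

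## 2 Setup and Preliminaries

**Notation.** For a symmetric matrix $B$, we write $B\succeq0$ if it is positive semidefinite and $B\succ0$ if it is positive definite. The Frobenius norm is $\|\cdot\|_F$, and $\mathbf e_i$ is the $i$-th coordinate vector.

**Data.** The inputs $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ are nonzero and pairwise non-parallel, meaning that none is a scalar multiple of another. The Gram matrix of any such family of vectors is called *non-degenerate*. It may be singular. We put
$$G_{ij}=\langle \mathbf x_i,\mathbf x_j\rangle,\qquad a=\min_i\|\mathbf x_i\|^2,\qquad b=\max_i\|\mathbf x_i\|^2 .$$

**Fully-connected ReLU network.** Let $\sigma(z)=\max\{0,z\}$. We call $\sigma'(z)=\mathbb I_{\{z\ge0\}}$ a *gate*, and say that it is open when it equals $1$. As in [1], the network of width $m$ with $L$ hidden layers is
$$\alpha^{(0)}(\mathbf x)=\mathbf x,\qquad \alpha^{(l)}(\mathbf x)=\sqrt{\tfrac2m}\,\sigma\big(W^{(l)}\alpha^{(l-1)}(\mathbf x)\big),\qquad f(\mathbf x)=W^{(L+1)}\alpha^{(L)}(\mathbf x).$$
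Here $W^{(1)}$ is $m\times d$, $W^{(L+1)}$ is $1\times m$, and the other weight matrices are $m\times m$. All entries are independent $\mathcal N(0,1)$ variables.

**NTK and condition number.** Only $W^{(1)}$ is trainable, as in [1, Theorem 4.2]. The NTK at initialization is therefore
$$(\widehat K_L)_{ij}=\big\langle\nabla_{W^{(1)}}f(\mathbf x_i),\nabla_{W^{(1)}}f(\mathbf x_j)\big\rangle .$$
We write $K_L$ for its limit in probability as $m\to\infty$, and set $K_0=G$. The condition number is $\kappa_L=\lambda_{\max}(K_L)/\lambda_{\min}(K_L)$, with $\kappa_L=\infty$ if $K_L$ is singular.

### 2.1 Without activation: the baseline

The linear network is obtained by replacing $\sigma$ with the identity and $\sqrt{2/m}$ with $1/\sqrt m$.

**Proposition 2.1.** *At every depth, the NTK of the linear network converges in probability to $G$.*

Comparing with the linear network is thus the same as comparing with depth $0$.

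## 3 One layer as an average over gates

In this section, we describe what one ReLU layer does to the kernel.

**Definition 3.1 (Gate average).** For an $n\times n$ matrix $\Sigma\succeq0$, let $\mathbf h\sim\mathcal N(0,\Sigma)$ and $D=\operatorname{diag}(\sigma'(h_1),\dots,\sigma'(h_n))$. Define
$$T_\Sigma(B)=2\,\mathbb E[DBD],\qquad S(\Sigma)=2\,\mathbb E[\sigma(\mathbf h)\sigma(\mathbf h)^T].$$

The linear map $T_\Sigma$ multiplies the $(i,j)$ entry by
$$p_{ij}(\Sigma)=2\,\mathbb P[h_i\ge0,\ h_j\ge0].$$
If $\Sigma$ has positive diagonal, the symmetry of $h_i$ gives $p_{ii}(\Sigma)=1$ and $S(\Sigma)_{ii}=\Sigma_{ii}$. In particular, $T_\Sigma$ preserves diagonals and $T_\Sigma(I)=I$.

The next lemma is the first-layer part of the standard NTK recursion [2, 7].

**Lemma 3.2 (Adding a layer).** *The limits $K_L$ exist. With $\Sigma_0=K_0=G$, they satisfy*
$$K_{l+1}=T_{\Sigma_l}(K_l),\qquad \Sigma_{l+1}=S(\Sigma_l).$$

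All the spectral information comes from the following lemma.

**Lemma 3.3 (Positivity).** *Let $\Sigma$ be non-degenerate.*

1. *If $B\succeq0$, then $T_\Sigma(B)\succeq0$. If $B$ also has positive diagonal, then $T_\Sigma(B)\succ0$.*
2. *The matrix $S(\Sigma)$ is non-degenerate, and every $p_{ij}(\Sigma)$ is positive.*

The idea behind part 1 is that a null vector $\mathbf u$ of $T_\Sigma(B)$ satisfies $B^{1/2}D\mathbf u=0$ for every pattern $D$ of positive probability. Since no two of the underlying vectors are parallel, each gate can be flipped on its own. Subtracting the equations before and after the flip isolates one coordinate of $\mathbf u$.

## 4 Better NTK conditioning

Every $K_L$ has diagonal entries $\|\mathbf x_i\|^2$, so its extreme eigenvalues enclose the interval $[a,b]$. The theorem says that this is the only obstacle to strict improvement.

**Theorem 4.1.** *Let the inputs be nonzero and pairwise non-parallel, and let $L_1>L_2\ge0$. Then*
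$$\lambda_{\min}(K_{L_2})\le\lambda_{\min}(K_{L_1})\le a\le b\le\lambda_{\max}(K_{L_1})\le\lambda_{\max}(K_{L_2}).\tag{1}$$
*Moreover:*

1. *The first inequality is strict if and only if $\lambda_{\min}(K_{L_2})\ne a$. The last is strict if and only if $\lambda_{\max}(K_{L_2})\ne b$.*
2. *We have $\kappa_{L_1}<\kappa_{L_2}$ unless $\kappa_{L_2}=b/a$, in which case $\kappa_{L_1}=\kappa_{L_2}$.*
3. *If $\lambda_{\min}(K_L)=a$ for some $L$, then each shortest input is orthogonal to all the other inputs. If $\lambda_{\max}(K_L)=b$, the same holds for each longest input.*

Taking $L_2=0$ settles (A) and (B), and taking $L_2\ge1$ settles (C). Since $\kappa_L=b/a$ forces $\lambda_{\min}(K_L)=a$, part 3 gives the following form of the result.

**Corollary 4.2.** *If some shortest input has a nonzero inner product with another input, then*
$$\lambda_{\min}(G)<\lambda_{\min}(K_1)<\lambda_{\min}(K_2)<\cdots\qquad\text{and}\qquad \kappa_0>\kappa_1>\kappa_2>\cdots .$$
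*In particular, for inputs of equal norm, (A)–(C) hold at all depths unless the inputs are mutually orthogonal.*

**Remark 4.3 (The exception is necessary).** For mutually orthogonal inputs, $G$ is diagonal. Every gate average then fixes $G$, so $K_L=G$ for all $L$ and none of (A)–(C) holds.

## 5 Conclusion and discussions

A ReLU layer acts on the first-layer NTK by a linear map that fixes the identity and improves positivity. This accounts both for the gain over the linear network and for the further gain from depth, and it shows exactly when the gain stops.

The results of [1] on gradient angles and infinite depth concern the kernel with all layers trainable, and we do not address them. Theorem 4.1 does not extend to that kernel for arbitrary data. With one hidden layer and two orthonormal inputs, that kernel is $K_1+\Sigma_1$, with diagonal entries $2$ and off-diagonal entries $1/\pi$. Its condition number exceeds the value $1$ of the linear network.

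## Appendix A. Proofs of the conditioning results

### A.1 Proof of Lemma 3.3

**Part 1.** Write $h_i=\langle\mathbf v_i,\mathbf w\rangle$, where the $\mathbf v_i$ are the columns of $\Sigma^{1/2}$ and $\mathbf w$ is standard Gaussian. The $\mathbf v_i$ have Gram matrix $\Sigma$, so the hyperplanes $\mathbf v_i^\perp$ are distinct. For every $\mathbf u\in\mathbb R^n$,
$$\mathbf u^TT_\Sigma(B)\mathbf u=2\,\mathbb E\|B^{1/2}D(\mathbf w)\mathbf u\|^2\ge0 .$$
Suppose this is zero. Since $D$ is locally constant off the hyperplanes, $B^{1/2}D(\mathbf w)\mathbf u=0$ for every $\mathbf w$ off them. Fix $i$, and choose $\mathbf w_0$ on $\mathbf v_i^\perp$ and on none of the other hyperplanes. This is possible because a real vector space is not a finite union of proper subspaces. For small $t>0$, the points $\mathbf w_0\pm t\mathbf v_i$ lie off all the hyperplanes, and
$$D(\mathbf w_0+t\mathbf v_i)-D(\mathbf w_0-t\mathbf v_i)=\mathbf e_i\mathbf e_i^T .$$
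Hence $u_iB^{1/2}\mathbf e_i=0$, that is, $u_i^2B_{ii}=0$. If $B$ has positive diagonal, then $\mathbf u=0$.

**Part 2.** For $i\ne j$, the pair $(h_i,h_j)$ has a positive density on $\mathbb R^2$, so $p_{ij}(\Sigma)>0$. For the same reason, each of $\sigma(h_i)$ and $\sigma(h_j)$ is, with positive probability, nonzero while the other vanishes. The variables $\sqrt2\,\sigma(h_i)$ are therefore nonzero and pairwise non-parallel in $L^2$, and their Gram matrix is $S(\Sigma)$. ∎

### A.2 Proof of Theorem 4.1

By Lemmas 3.2 and 3.3, each $\Sigma_l$ is non-degenerate, and each $K_l$ is positive semidefinite with diagonal entries $\|\mathbf x_i\|^2$.

Let $\lambda$ and $\mu$ be the smallest and largest eigenvalues of $K_l$. The matrices $K_l-\lambda I$ and $\mu I-K_l$ are positive semidefinite. Their smallest diagonal entries are $a-\lambda$ and $\mu-b$, so $\lambda\le a$ and $\mu\ge b$. By Lemma 3.3,
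$$K_{l+1}-\lambda I=T_{\Sigma_l}(K_l-\lambda I)\succeq0,\qquad \mu I-K_{l+1}=T_{\Sigma_l}(\mu I-K_l)\succeq0 .$$
The first matrix is positive definite if $\lambda<a$, and the second is positive definite if $\mu>b$. Taking $l=L_2,\dots,L_1-1$ gives (1) and the strict inequalities of part 1. Their converses follow from (1).

In particular, $\lambda_{\min}(K_{L_1})$ either equals $a$ or exceeds $\lambda_{\min}(K_{L_2})\ge0$, so $\kappa_{L_1}$ is finite. By (1), $b/a\le\kappa_{L_1}\le\kappa_{L_2}$. If $\kappa_{L_2}\ne b/a$, one of the two outer inequalities in (1) is strict, which proves part 2.

Finally, suppose $\lambda_{\min}(K_L)=a=\|\mathbf x_i\|^2$. The positive semidefinite matrix $K_L-aI$ has a zero $i$-th diagonal entry, so its $i$-th row vanishes. Since $(K_L)_{ij}=G_{ij}\prod_{l<L}p_{ij}(\Sigma_l)$ and the product is positive, $G_{ij}=0$ for all $j\ne i$. The same argument applied to $bI-K_L$ completes part 3. ∎

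## Appendix B. Proofs of the infinite-width limits

### B.1 Proof of Proposition 2.1

The gradient of the linear network at $\mathbf x$ is $\delta^T\mathbf x^T$, where $\delta=m^{-L/2}W^{(L+1)}\cdots W^{(2)}$ does not depend on $\mathbf x$. Its NTK is therefore $\|\delta\|^2G$. By rotation invariance, $\|\delta\|^2$ is a product of $L$ variables with law $\chi_m^2/m$, and each tends to $1$ in probability. ∎

### B.2 Proof of Lemma 3.2

Fix $i$ and $j$, possibly equal. Let $\hat p_l$ be $2/m$ times the number of gates in layer $l$ that are open for both $\mathbf x_i$ and $\mathbf x_j$. Put $q_l=\hat p_1\cdots\hat p_l$. It suffices to show that, in probability,
$$\hat p_{l+1}\to p_{ij}(\Sigma_l)\qquad\text{and}\qquad(\widehat K_L)_{ij}-G_{ij}\,q_L\to0.\tag{2}$$

**Counting open gates.** Let $\widehat\Sigma_l$ be the Gram matrix of $\alpha^{(l)}(\mathbf x_1),\dots,\alpha^{(l)}(\mathbf x_n)$. Given the first $l$ layers, the $m$ neurons of layer $l+1$ have independent $\mathcal N(0,\widehat\Sigma_l)$ pre-activation vectors. Thus $\widehat\Sigma_{l+1}$ and $\hat p_{l+1}$ have conditional means $S(\widehat\Sigma_l)$ and $p_{ij}(\widehat\Sigma_l)$. Their conditional variances are at most $12\max_k(\widehat\Sigma_l)_{kk}^2/m$ per entry and $4/m$, respectively.

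The maps $S$ and $p_{ij}$ are continuous at every $\Sigma$ with positive diagonal, by dominated convergence with $\mathbf h=\Sigma^{1/2}\mathbf w$. Each $\Sigma_l$ has the same positive diagonal as $G$. Chebyshev's inequality and induction from $\widehat\Sigma_0=G$ now give $\widehat\Sigma_l\to\Sigma_l$ and the first limit in (2).

**From gates to gradients.** Let $\Lambda_l(\mathbf x)$ be the $m\times m$ diagonal matrix of the gates of layer $l$ at input $\mathbf x$. By the chain rule,
$$(\widehat K_L)_{ij}=G_{ij}\,W^{(L+1)}M_LW^{(L+1)T},$$
where
$$M_1=\tfrac2m\Lambda_1(\mathbf x_i)\Lambda_1(\mathbf x_j),\qquad M_{l+1}=\tfrac2m\Lambda_{l+1}(\mathbf x_i)\,W^{(l+1)}M_lW^{(l+1)T}\Lambda_{l+1}(\mathbf x_j).$$
Both $M_l$ and $q_l$ depend only on the first $l$ layers.

For a fixed $m\times m$ matrix $M$ and independent standard Gaussian vectors $\mathbf w,\mathbf w'$, expansion in coordinates gives
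$$\mathbb E[\mathbf w^TM\mathbf w]=\operatorname{tr}M,\qquad \operatorname{Var}(\mathbf w^TM\mathbf w)\le2\|M\|_F^2,\qquad \mathbb E(\mathbf w^TM\mathbf w')^2=\|M\|_F^2.\tag{3}$$
Since $(\operatorname{tr}M)^2\le m\|M\|_F^2$, we also have $\mathbb E(\mathbf w^TM\mathbf w)^2\le(m+2)\|M\|_F^2$. Bounding the gates by $1$ and summing over the off-diagonal and diagonal entries, we get
$$\mathbb E\|M_{l+1}\|_F^2\le\frac4{m^2}\big(m(m-1)+m(m+2)\big)\,\mathbb E\|M_l\|_F^2\le12\,\mathbb E\|M_l\|_F^2 .$$
As $\|M_1\|_F^2\le4/m$, it follows that $\mathbb E\|M_l\|_F^2\le12^l/m$.

Let $\varepsilon_l=\mathbb E|\mathbf w^TM_l\mathbf w-q_l|$, with $\mathbf w$ standard Gaussian and independent of the first $l$ layers. Let $\mathbf w_r^T$ be the $r$-th row of $W^{(l+1)}$, and let $\xi_r\in\{0,1\}$ indicate that its gate is open for both inputs. Then $\operatorname{tr}M_1=q_1$, and
$$\operatorname{tr}M_{l+1}-q_{l+1}=\frac2m\sum_{r=1}^m\xi_r\big(\mathbf w_r^TM_l\mathbf w_r-q_l\big).$$
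The right side has expected absolute value at most $2\varepsilon_l$. This uses only $0\le\xi_r\le1$, so the dependence of the gates on the weights does not matter. Together with (3), it gives
$$\varepsilon_1\le\sqrt{24/m},\qquad \varepsilon_{l+1}\le2\varepsilon_l+\sqrt{2\cdot12^{l+1}/m}.$$
Hence $\varepsilon_L\to0$ for fixed $L$. Taking $\mathbf w=W^{(L+1)T}$ proves the second limit in (2). ∎
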